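\documentclass[11pt]{article}
\usepackage[scale=0.85]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\def\1{\mathbf{1}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\D{\mathcal{D}_\beta}
\def\Lap{\mathcal{L}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}
\sloppy

\title{An Order Barrier for Fractional Hamilton Jacobi Bellman Approximations\\ of Controlled Continuous Time Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how closely the fractional Hamilton Jacobi Bellman (fHJB) equation of order $\beta\in(0,1)$ can describe a controlled continuous time random walk (CTRW) with the same jumps. The error is measured uniformly over jump mechanisms and over terminal pay-offs bounded by one. For any two distinct waiting time laws with tails asymptotic to $r^{-\beta}/\Gamma(1-\beta)$, we construct a problem with two controls whose optimal pay-offs differ by at least $ct^{\beta-1}$ at all large horizons $t$. If one law is regular and the difference of the laws has a finite absolute moment of order greater than one, the uniform error has exactly this order if and only if the first moment of the difference is zero. The barrier is caused by control. For an explicit waiting time law, the fractional equation is accurate to every polynomial order without control, and to order exactly $t^{\beta-1}$ with it.
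\end{abstract}

\section{Introduction}

\subsection{Plan}

Kolokoltsov and Veretennikova \cite{KV} passed heuristically from the dynamic programming (DP) equation of a controlled CTRW to an fHJB equation, in which only the tail of the waiting time law survives. We ask how large an error is made by forgetting the rest of this law. They allow controls and jump generators of any kind, so we look for bounds valid for all jump mechanisms and all terminal pay-offs bounded by one. We keep the jumps unchanged. The fHJB equation is then itself a DP equation, for Mittag-Leffler waiting times, and the problem is to compare two waiting time laws with the same tail asymptotics.

After the preliminaries we proceed as follows.
\begin{itemize}
\item In Section 4 we separate any two such laws by $ct^{\beta-1}$ (Theorem \ref{T1}). We also show that no such law makes the DP equation of \cite{KV} agree with the fHJB equation to a better order (Corollary \ref{C1}). In the scaling of \cite{KV} this order is $\tau^{(1-\beta)/\beta}$.
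\item In Sections 5 and 6 one law is regular and the difference of the laws has a finite absolute moment of order $q>1$. We prove that the error is $O(t^{\beta-1})$ precisely when the first moment of the difference vanishes, and is $O(t^{\beta-1}\log t)$ in any case (Theorems \ref{T2} and \ref{T3}).
\item In Section 7 we give examples showing that the uncontrolled walk has no such barrier (Theorem \ref{T4}). With stable waiting times and $\beta>1/2$, for instance, the error is $O(\tau)$ without control and of exact order $\tau^{(1-\beta)/\beta}$ with control.
\end{itemize}

Without control, limit theorems and upper bounds for their rates are given in \cite{K09,K23}, and the asymptotic universality of the Mittag-Leffler law is discussed in \cite{G}. Viscosity solutions of equations with a Caputo derivative are studied in \cite{GN,TY}. Zhang and Chen \cite{ZC} have developed dynamic programming for the limiting sub-diffusions. Error bounds with control are available for exponential waiting times \cite{ABC} and for schemes for space-fractional HJB equations \cite{CJ}. We know of no earlier lower bound or sharp rate for the error due to heavy-tailed waiting times under control.

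\subsection{Notation}

\begin{itemize}
\item $\D$ is the set of probability laws $\nu$ on $(0,\infty)$ with $\bar\nu(r):=\nu(r,\infty)\sim r^{-\beta}/\Gamma(1-\beta)$ as $r\to\infty$
\item $\gamma_1,\gamma_2,\dots$ are i.i.d.\ with law $\nu$, $X_n=\gamma_1+\dots+\gamma_n$, and $N_t=\max\{n\ge0:X_n\le t\}$
\item $F_n(r)=P(X_n\le r)=P(N_r\ge n)$, and $V=\sum_{n\ge0}\nu^{*n}$ is the renewal measure
\item a tilde, or an index $0$ or $1$, marks the same objects for laws $\tilde\nu,\nu_0,\nu_1$
\item $\Lap$ is the Laplace transform and $\|\cdot\|$ is the supremum norm
\item $G_s$ and $g_s$ are the distribution function and density of the law with Laplace transform $e^{-s\lambda^\beta}$, with $G=G_1$ and $g=g_1$
\item $c$ and $C$ are positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$
\end{itemize}

\section{Fractional calculus and the Mittag-Leffler law}

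We use the Caputo derivative, which for sufficiently regular $f$ can be written as
\begin{equation}\label{caputo}
D^{*\beta}_tf(t)=\frac{f(t)-f(0)}{\Gamma(1-\beta)t^\beta}+\frac{\beta}{\Gamma(1-\beta)}\int_0^t\frac{f(t)-f(t-r)}{r^{1+\beta}}\,dr .
\end{equation}
Its Laplace transform is $\lambda^\beta\Lap f-\lambda^{\beta-1}f(0)$. Evolution equations containing it are understood in integrated form.

Fix a sector $\Sigma=\{\lambda\ne0:|\arg\lambda|\le\omega\}$ with $\pi/2<\omega<\min(\pi,\pi/(2\beta))$. Let $f$ be continuous on $(0,\infty)$, and let $\Lap f$ extend analytically to $\Sigma$ with $|\Lap f|\le C|\lambda|^s$ for some $s>-1$. Then the inversion formula reads
\begin{equation}\label{contour}
f(t)=\frac1{2\pi i}\int_{\partial\Sigma}e^{\lambda t}\Lap f(\lambda)\,d\lambda,\qquad\text{and so}\quad |f(t)|\le Ct^{-1-s}.
\end{equation}

The Mittag-Leffler law $\nu_\beta\in\D$ is defined by $\Lap\nu_\beta=1/(1+\lambda^\beta)$. Its density $p_\beta$ is completely monotone, and
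\begin{equation}\label{ML}
p_\beta(r)=\frac{\beta r^{-1-\beta}}{\Gamma(1-\beta)}+O(r^{-1-2\beta}),\qquad p_\beta'(r)=O(r^{-2-\beta}),\qquad r\to\infty .
\end{equation}
For this law, Laplace transforms give $D^{*\beta}_rF_j=F_{j-1}-F_j$ for $j\ge1$, and $F_j(r)\sim r^{j\beta}/\Gamma(1+j\beta)$ as $r\to0$.

\section{A controlled CTRW and its fractional HJB equation}

\begin{defn}
A jump mechanism is a countable set $U$ of controls together with Borel probability kernels $\mu_u(y,d\xi)$ on $\R^d$. At time $X_n$ the walk moves from $Y_{n-1}$ to $Y_n=Y_{n-1}+\xi_n$, where $\xi_n$ is drawn from $\mu_{u_n}(Y_{n-1},\cdot)$. The control $u_n$ may depend on $\gamma_1,\dots,\gamma_n$ and on the earlier jumps. For a bounded Borel terminal pay-off $S_0$ and $Y_0=y$, put
\[
S_\nu(t,y)=\sup\E S_0(Y_{N_t}).
\]
We write $S^-_\nu$ for the same supremum when $u_n$ must be chosen before $\gamma_n$ is seen.
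\end{defn}

Let $Tf(y)=\sup_u\int f(y+\xi)\mu_u(y,d\xi)$, so that $T0=0$ and $\|Tf_1-Tf_2\|\le\|f_1-f_2\|$. As $N_t$ is finite almost surely, the optimal pay-offs $S_\nu\ge S_\nu^-$ are the unique bounded solutions of
\begin{align}
S_\nu(t)&=\bar\nu(t)S_0+\int_{[0,t]}TS_\nu(t-r)\,\nu(dr),\label{DP}\\
S^-_\nu(t)&=\bar\nu(t)S_0+T\int_{[0,t]}S^-_\nu(t-r)\,\nu(dr).\label{DPm}
\end{align}
Equation (\ref{DPm}) is the DP equation of \cite{KV}. Taking Laplace transforms in (\ref{DP}), as Hilfer and Anton \cite{HA} did in the linear case, we see that $\hat S:=S_{\nu_\beta}$ solves
\begin{equation}\label{HJB}
\boxed{\;D^{*\beta}_t\hat S=\sup_{u\in U}L^u\hat S,\qquad \hat S(0)=S_0,\qquad L^uf(y)=\int\big(f(y+\xi)-f(y)\big)\mu_u(y,d\xi).\;}
\end{equation}

\begin{defn}
For $\nu,\tilde\nu\in\D$, let $\Delta(t)$ be the supremum of $\|S_\nu(t)-S_{\tilde\nu}(t)\|$ over all $d$, all jump mechanisms and all $\|S_0\|\le1$. Let $\Delta^0(t)$ be the same supremum over mechanisms in which $U$ is a single point.
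\end{defn}

\begin{rem}\label{scaling}
Multiply the waiting times by $\tau^{1/\beta}$ and let the jumps depend on $\tau$ in any way. This replaces $t$ by $t\tau^{-1/\beta}$, and $L^u$ by $L^u/\tau$ in (\ref{HJB}). An error of order $t^{\beta-1}$ becomes one of order $\tau^{(1-\beta)/\beta}$ at a fixed horizon. In the scaled lower bounds the pay-off is rescaled along with the jumps. They therefore restrict estimates in terms of $\|S_0\|$, and do not exclude a better rate for one fixed smooth pay-off.
\end{rem}

We need three classical facts about $\nu\in\D$.
\begin{itemize}
\item[(R1)] $F_n(n^{1/\beta}z)\to G(z)$ uniformly in $z$, and $V[0,r]\asymp(1+r)^\beta$; see \cite{F}.
\item[(R2)] $\sup_xP(x\le X_n\le x+1)\le Cn^{-1/\beta}$, by Esseen's concentration inequality \cite{P}.
\item[(R3)] If $\nu(0,w]>0$, then $\liminf_{r\to\infty}r^{1-\beta}V[r,r+w]>0$. This holds for every $\beta\in(0,1)$, by \cite{GL} for arithmetic laws and \cite{E} for the others.
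\end{itemize}
For $J=[\rho,\rho+w]\subset[0,\infty)$, let $\pi_t(J)$ be the probability that the remaining time $t-X_n$ lies in $J$ for some $n\ge0$. Stopping at the first such $n$ gives
\begin{equation}\label{visit}
\frac{V(t-J)}{V[0,w]}\le\pi_t(J)\le\frac{V[t-\rho-w,\,t-\rho+w]}{V[0,w]}.
\end{equation}

\section{Lower bound for a CTRW with two controls}

With probability at least $ct^{\beta-1}$, a jump occurs within a bounded time of the deadline. At that moment the details of the waiting time law matter, and the controller can bet on the number of remaining jumps. By a \emph{bet} we mean an eventually constant sequence $f:\{0,1,\dots\}\to\R$. We first find a bet which is never profitable under one law and is sometimes profitable under the other. Telling two models apart by a decision problem is the idea of Blackwell's comparison of experiments \cite{B}. Here the decision problem comes from large deviations.

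\begin{lem}\label{bet}
Two distinct laws in $\D$ can be labelled $\nu_0,\nu_1$ so that there are arbitrarily long compact intervals $J\subset(0,\infty)$, each with a bet $f$, such that
\[
f(0)=0,\qquad \E_0f(1+N_r)\le0\ \text{ for all } r\ge0,\qquad \inf_{r\in J}\E_1f(N_r)>0 .
\]
\end{lem}

\begin{proof}
For either law put $\varphi=-\log\Lap\nu$, and for $x,a>0$ put
\[
I(x)=\sup_{\lambda\ge0}(\varphi(\lambda)-\lambda x),\qquad h(a)=\sup_{\lambda>0}\frac{\varphi(\lambda)-a}{\lambda}\in(0,\infty).
\]
Both functions are convex and nonincreasing, and
\begin{equation}\label{Ih}
I(x)>a\iff x<h(a).
\end{equation}
In particular $I(\infty)=0$. By the Chernoff bound and Cram\'er's theorem \cite[Section 2.2.1]{DZ},
\[
F_n(nx)\le e^{-nI(x)},\qquad n^{-1}\log F_n(nx)\to-I(x).
\]

The function $h$ determines $I$, hence $\varphi(\lambda)=\inf_x(I(x)+\lambda x)$, hence the law. Since $\varphi(\lambda)\sim\lambda^\beta$ at $0$ and $\varphi(\lambda)/\lambda$ is nonincreasing, we have $h(a)\sim\sup_\lambda(\lambda^\beta-a)/\lambda$ as $a\to0$. So the ratio of the two functions $h$ tends to $1$ at $0$ without being identically $1$, and it is not constant. We can therefore choose the labels, numbers $a<b$ and a rational $\kappa>1$ with
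\[
\frac{h_0(b)}{h_0(a)}<\frac1\kappa<\frac{h_1(b)}{h_1(a)} .
\]
Take $\kappa h_0(b)<x_0<h_0(a)$ and $h_1(a)<x_1<x_2<\kappa h_1(b)$. By (\ref{Ih}),
\[
a<I_0(x_0)<\infty,\qquad I_0(x_0/\kappa)\le b<I_1(x_2/\kappa).
\]
For large $n$ with $\kappa n$ an integer, set $J=[nx_1,nx_2]$ and
\[
f(j)=-A\1_{\{j\ge1\}}+\1_{\{j>n\}}-B\1_{\{j>\kappa n\}},\qquad A=e^{-nI_0(x_0)},\quad B=e^{n(\kappa b-a)} .
\]

We have $\E_0f(1+N_r)=-A+F^0_n(r)-BF^0_{\kappa n}(r)$. For $r\le nx_0$ this is nonpositive, because $F_n^0(r)\le A$. Now let $r=nz$ with $z\ge x_0$. The nonnegative nonincreasing functions $-n^{-1}\log F^0_{\kappa n}(nz)$ converge to $\kappa I_0(z/\kappa)$. The limit is continuous on $[x_0,\infty)$ and vanishes at infinity, so the convergence is uniform there. By convexity, $\kappa I_0(z/\kappa)-I_0(z)$ is nonincreasing in $z$. Hence, for large $n$ and all $z\ge x_0$,
\[
F^0_n(nz)/F^0_{\kappa n}(nz)\le e^{n(\kappa b-I_0(x_0)+o(1))}\le B .
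\]

Finally, $nx_1\ge(n+1)h_1(a)$ for large $n$, and $I_1(h_1(a))\le a$. So for $r\in J$,
\[
\E_1f(N_r)\ge F^1_{n+1}(nx_1)-A-BF^1_{\kappa n}(nx_2)
\ge e^{-n(a+o(1))}-e^{-nI_0(x_0)}-e^{-n(a+\kappa(I_1(x_2/\kappa)-b))},
\]
which is positive for large $n$.
\end{proof}

We implement the bet with the \emph{north--east walk}. It starts at $0\in\mathbb Z^2$, and its two controls produce the jumps $(1,0)$ and $(0,1)$. For a bet $f$ with $f(0)=0$ and for $i,j\ge0$, put
\begin{equation}\label{S0}
S_0(i,j)=\begin{cases}-K&\text{if } j\ge1\text{ and } i\text{ is odd},\\ f(j)&\text{otherwise},\end{cases}
\end{equation}
with $S_0=0$ elsewhere. The controller waits by moving east and takes the bet by turning north. The penalty $K$ deters her from interrupting it.

\begin{lem}\label{NE}
Let $\nu\in\D$.

(a) Let $K$ be sufficiently large. If $\E f(1+N_r)\le0$ for all $r$, then $S_\nu(t,0)=S_\nu^-(t,0)=0$ for all $t$. If $\E f(N_r)\le0$ for all $r$, then $S^-_\nu(t,0)=0$ for all $t$.

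(b) Let $\nu(0,w]>0$, and let $J\subset[0,\infty)$ be a compact interval of length $2w$. If $\inf_J\E f(N_r)>0$, then $S^-_\nu(t,0)\ge ct^{\beta-1}$ for large $t$. If $\inf_J\E f(1+N_r)>0$, the same bound holds for $S_\nu(t,0)$.
\end{lem}

\begin{proof}
(a) Always moving east earns $0$. For the upper bound, let $f$ be constant on $\{j>\ell\}$ and consider any strategy, continued arbitrarily after the deadline. Let $\sigma\le\infty$ be the index of the first northward jump. Let $b_l$ indicate that $Y_l$ falls under the first case of (\ref{S0}), with $b_l=0$ for $l\le0$. We claim that
\begin{equation}\label{path}
S_0(Y_l)\le f\big((l-\sigma+1)^+\big)-(K-\|f\|)b_l+2\|f\|\sum_{s=1}^{\ell}b_{l-s}.
\end{equation}
This is clear if $l<\sigma$, or if one of $b_{l-\ell},\dots,b_l$ equals $1$. Otherwise the walk stays in an even column from index $\max(\sigma,l-\ell)$ to index $l$. Its height is then $l-\sigma+1$ if $\sigma\ge l-\ell$. If $\sigma<l-\ell$, both its height and $l-\sigma+1$ exceed $\ell$. In both cases (\ref{path}) is an equality.

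Put $l=N_t$ in (\ref{path}) and take expectations. Since $\sigma$ is a stopping time, the first term is an integral of the numbers $\E f(1+N_r)$ against a positive measure. For the strategies defining $S^-_\nu$, the index $\sigma-1$ is a stopping time, and the same term is such an integral of the numbers $\E f(N_r)$. So it is nonpositive under the respective hypotheses. By regular variation,
\[
P(N_r\le\ell)\le(\ell+1)\bar\nu\big(r/(\ell+1)\big)\le C_\ell\bar\nu(r),\qquad r\ge0 .
\]
Conditioning at the $l$-th jump gives
\[
\E\sum_{s=1}^\ell b_{N_t-s}\le\sum_l\E[b_l;\,l\le N_t\le l+\ell]\le C_\ell\sum_l\E[b_l;\,N_t=l]=C_\ell\,\E b_{N_t}.
\]
Thus $K\ge(1+2C_\ell)\|f\|$ suffices.

(b) By (R3) and (\ref{visit}), the remaining time visits the upper half of $J$ with probability at least $ct^{\beta-1}$. It is still in $J$ at the following jump with conditional probability at least $\nu(0,w]$. So $J$ is visited at an index of either prescribed parity with probability at least $ct^{\beta-1}$. In the first case, move east up to the first even $l$ with $t-X_l\in J$, and north from jump $l+1$ onwards. In the second case, take the first odd such $l$ and move north from jump $l$ onwards.
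\end{proof}

Combining the two lemmas and dividing $S_0$ by its norm, we obtain the barrier.

\begin{thm}\label{T1}
Any two distinct laws in $\D$ can be labelled $\nu_0,\nu_1$ so that, for the north--east walk, some fixed $\|S_0\|\le1$ and all large $t$,
\[
\boxed{\;S_{\nu_0}(t,0)=S^-_{\nu_0}(t,0)=0,\qquad S_{\nu_1}(t,0)\ge S^-_{\nu_1}(t,0)\ge ct^{\beta-1}.\;}
\]
In particular $\Delta(t)\ge ct^{\beta-1}$ for large $t$.
\end{thm}

For the DP equation (\ref{DPm}) of \cite{KV}, even the Mittag-Leffler law is no exception.

\begin{cor}\label{C1}
For every $\nu\in\D$ there is a pay-off $\|S_0\|\le1$ for the north--east walk such that the solutions of (\ref{DPm}) and (\ref{HJB}) satisfy $|S^-_\nu(t,0)-\hat S(t,0)|\ge ct^{\beta-1}$ for all large $t$.
\end{cor}

\begin{proof}
Only $\nu=\nu_\beta$ remains. The ratio $(F_2-2F_3)/F_1$ is positive near $0$, tends to $0$ there, and tends to $-1$ at infinity. It therefore attains a maximum $A>0$ at some $r_0>0$. Put $f(j)=-A\1_{\{j\ge1\}}+\1_{\{j\ge2\}}-2\cdot\1_{\{j\ge3\}}$ and $\Psi(r)=\E f(N_r)$. Then $\Psi\le0$, $\Psi(0)=\Psi(r_0)=0$, and $\Psi(r)<0$ for small $r>0$. By the equations for $F_j$ and by (\ref{caputo}),
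\[
\E f(1+N_{r_0})=\Psi(r_0)+D^{*\beta}_r\Psi(r_0)>0 .
\]
The left-hand side is continuous in $r_0$, and $\nu_\beta(0,w]>0$ for every $w>0$. Lemma \ref{NE} gives $S^-_\nu(t,0)=0$ and $\hat S(t,0)\ge ct^{\beta-1}$.
\end{proof}

\begin{rem}
One might try to improve (\ref{HJB}) by replacing $D_t^{*\beta}S$ with $\Phi(\partial_t)(S-S_0)$, where $\Phi$ is an unbounded Bernstein function and $\Phi(\lambda)\sim\lambda^\beta$ at $0$. The new equation is (\ref{DP}) for the law in $\D$ with transform $1/(1+\Phi)$. By Theorem \ref{T1} it meets the same barrier, unless that law is exactly $\nu$.
\end{rem}

\begin{rem}
The jumps need not be deterministic. Let $\mu_1,\mu_2$ be purely atomic laws on $\R$ whose atoms, taken together, are distinct and linearly independent over $\mathbb Q$. The position then determines how often each control has been used, and the proofs apply to these two counts. Such laws can be chosen centred with finite variance, or in a stable domain of attraction, as in \cite{KV}.
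\end{rem}

\section{Upper bound for a CTRW with arbitrary controlled jumps}

\begin{defn}
A law $\tilde\nu\in\D$ is regular if it has a $C^1$ density $p$ on some half-line, with $p'(r)=O(r^{-2-\beta})$, and its characteristic function is $O(|\theta|^{-\epsilon})$ at infinity for some $\epsilon>0$.
\end{defn}

The Mittag-Leffler, one-sided stable and Pareto laws are regular. In this section and the next we assume that
\begin{equation}\label{H}
\nu,\tilde\nu\in\D,\qquad\tilde\nu\text{ is regular},\qquad\int r^q\,|\nu-\tilde\nu|(dr)<\infty\ \text{ for some } q\in(1,2],
\end{equation}
and we put $m=\int r\,(\nu-\tilde\nu)(dr)$. The number $m$ is finite, although both means are infinite.

Fix a mechanism and $\|S_0\|\le1$. The constants in this section depend only on the two laws. Write $S=S_\nu$, and put $W(t)=TS(t)$ for $t\ge0$ and $W(t)=S_0$ for $t<0$. Then (\ref{DP}) reads $S(t)=\E W(t-\gamma_1)$. Define $\tilde S$ and $\tilde W$ in the same way.\footnote{Suprema over $y$ of jointly Borel functions are universally measurable, so the norms below can be integrated.} We begin with two auxiliary estimates.

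\begin{lem}\label{aux}
Under (\ref{H}), both renewal measures satisfy $V[r,r+1]\le C(1+r)^{\beta-1}$ for $r\ge0$. Moreover,
\begin{equation}\label{lip}
\|\tilde W(s)-\tilde W(s')\|\le C\,\frac{1+|s-s'|}{1+|s|},\qquad s,s'\in\R .
\end{equation}
\end{lem}

\begin{proof}
Karamata's theorem gives $\int_{[0,x]}r\,\nu(dr)\sim\frac{\beta}{1-\beta}x\bar\nu(x)$. So for a small fixed $\eta\le1/2$, all large $t$ and all $\theta\in(0,1]$,
\[
\int_{[0,\eta t]}(1-r/t)^{-\theta}\nu(dr)\le\int_{[0,\eta t]}(1+2r/t)\,\nu(dr)\le1-t^{-\beta}.
\]
Suppose that $t_1$ is large, and that a bounded function $v\ge0$ satisfies $v(t)\le at^{-\theta}$ for $0<t<t_1$ and
\begin{equation}\label{kill}
v(t)\le\int_{[0,\eta t]}v(t-r)\,\nu(dr)+at^{-\theta-\beta},\qquad t\ge t_1 .
\end{equation}
Then $v(t)\le at^{-\theta}$ for all $t>0$. Indeed, if $M=\sup_{t\le t_2}t^\theta v(t)$ exceeded $a$, then (\ref{kill}) would give $M\le M-(M-a)t_2^{-\beta}$. The same holds with $\tilde\nu$ in place of $\nu$.

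The function $v(t)=V(t-1,t]$ is bounded, and $v=v*\nu$ for $t\ge1$. Since $p(r)=O(r^{-1-\beta})$, the part of this convolution with $r>\eta t$ is at most
\[
Ct^{-1-\beta}V[0,t]+C|\nu-\tilde\nu|(\eta t,\infty)\le C/t .
\]
So (\ref{kill}) holds with $\theta=1-\beta$. The argument applies to $\tilde\nu$ as well, and proves the first claim.

Next fix $h\ge1$ and let $v(t)=\|\tilde S(t+h)-\tilde S(t)\|$. Let $\chi$ be $0$ below $\eta t/2$, $1$ above $\eta t$, and linear in between. For large $t$,
\begin{align*}
\tilde S(t+h)-\tilde S(t)={}&\int\big(\tilde W(t+h-r)-\tilde W(t-r)\big)(1-\chi(r))\,\tilde\nu(dr)\\
&+\int_\R\tilde W(t-r)\big((\chi p)(r+h)-(\chi p)(r)\big)\,dr .
\end{align*}
The total variation of $\chi p$ is $O(t^{-1-\beta})$, and $T$ is nonexpansive. So (\ref{kill}) holds for $\tilde\nu$ with $\theta=1$ and $a=Ch$, whence $v(t)\le Ch/t$. For $h<1$, compare both values with $\tilde S(t+2)$. This proves (\ref{lip}) when $s\ge1$ and $|s-s'|<s/2$. In the other cases either the left-hand side vanishes or the bound follows from $\|\tilde W\|\le1$.
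\end{proof}

Splitting the integral at $t/2$, we deduce that for $t\ge2$
\begin{equation}\label{pot}
\Xi_\delta(t):=\int_{[0,t]}\frac{V(dr)}{(1+t-r)^{1+\delta}}\le
\begin{cases}Ct^{\beta-1}\log t,&\delta=0,\\ C_\delta t^{\beta-1},&\delta>0.\end{cases}
\end{equation}
Comparing one step of the two DP equations leads to $\Xi_0$. When $m=0$ we gain a positive $\delta$ by coupling many steps at once. Bounding averaged nonexpansive iterations by couplings is a method used by Bravo and Cominetti \cite{BC}.

\begin{thm}\label{T2}
Under (\ref{H}), for $t\ge2$,
\[
\boxed{\;\Delta(t)\le Ct^{\beta-1}\log t,\qquad\text{and}\qquad\Delta(t)\le Ct^{\beta-1}\ \text{ if } m=0.\;}
\]
\end{thm}

\begin{proof}
Let $e(t)=\|S(t)-\tilde S(t)\|$, and extend $e$ and $\Xi_\delta$ by zero to $t<0$. We have
\[
S(t)-\tilde S(t)=\int(W-\tilde W)(t-r)\,\nu(dr)+\int\big(\tilde W(t-r)-\tilde W(t)\big)(\nu-\tilde\nu)(dr).
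\]
By (\ref{lip}), $e(t)\le e*\nu(t)+C/(1+t)$. Iteration gives $e\le C\Xi_0$, which is the first bound.

Now let $m=0$. Take i.i.d.\ maximally coupled pairs $(\gamma_n,\tilde\gamma_n)$, so that on $\{\gamma_n\ne\tilde\gamma_n\}$ their distributions are $(\nu-\tilde\nu)^+$ and $(\nu-\tilde\nu)^-$. Then $X_n-\tilde X_n$ is a centred random walk whose steps have a finite $q$-th moment. Put
\[
\sigma=\min\{n:\max(X_n,\tilde X_n)>t/2\},\qquad\Lambda=1+\max_{n\le\sigma}|X_n-\tilde X_n| .
\]
The time $\sigma$ is at most the first index with $\gamma_n>t/2$, so each of its $L^s$ norms, $s<\infty$, is $O((1+t)^\beta)$. By (R1), $\E\sigma\ge c(1+t)^\beta$. As $q\le2$, the Burkholder--Davis--Gundy inequality and Wald's identity give $\E\Lambda^q\le C\E\sigma$. With H\"older's inequality, for $t\ge1$,
\[
\E\Lambda\le Ct^{\beta/q},\qquad\E[\sigma\Lambda]\le Ct^{\beta+\beta/q}.
\]

Since $T$ is nonexpansive, $\|W(t-X_n)-\tilde W(t-\tilde X_n)\|$ is a bounded submartingale up to $\sigma$. Its expectation at $n=1$ is at least $e(t)$. Hence
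\[
e(t)\le\E e(t-X_\sigma)+\E\|\tilde W(t-X_\sigma)-\tilde W(t-\tilde X_\sigma)\| .
\]
For large $t$ we split the last expectation into three parts.
\begin{itemize}
\item If $\tilde\gamma_\sigma\le t/4$, then $t-\tilde X_\sigma\ge t/4$. By (\ref{lip}) the contribution is at most $C\E\Lambda/t\le Ct^{\beta/q-1}$.
\item The event $\{\tilde\gamma_\sigma>t/4,\ \gamma_\sigma\ne\tilde\gamma_\sigma\}$ has probability at most $|\nu-\tilde\nu|(t/4,\infty)\,\E\sigma\le Ct^{\beta-q}$.
\item If $\gamma_\sigma=\tilde\gamma_\sigma>t/4$, the last step leaves $X-\tilde X$ unchanged. We sum over the index of this step and condition on the preceding ones. By (\ref{lip}) the contribution is at most
\[
C\,\E[\sigma\Lambda]\sup_{0\le x\le t}\int_{t/4}^\infty\frac{p(r)\,dr}{1+|x-r|}\le Ct^{\beta/q-1}\log t .
\]
\end{itemize}
Thus, for some $\delta>0$ and all $t\ge0$,
\[
e(t)\le\E e(t-X_\sigma)+C(1+t)^{\beta-1-\delta}.
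\]
On the other hand, the strong Markov property gives
\[
\Xi_\delta(t)\ge\E\,\Xi_\delta(t-X_\sigma)+(1+t)^{-1-\delta}\E\sigma .
\]
For large $C$, the function $z=e-C\Xi_\delta$ therefore satisfies $z(t)\le\E z(t-X_\sigma)$ for $t\ge0$. It is at most $2$ and vanishes for $t<0$. Since $\sigma\ge1$, iterating $j$ times gives $z(t)\le2F_j(t)\to0$. Now (\ref{pot}) completes the proof.
\end{proof}

\section{Lower bound for a position dependent CTRW when $m\ne0$}

If $m\ne0$, a gain of order $t^{\beta-1}$ is available at every scale of the remaining time. These gains cannot simply be added, because the terminal pay-off has to stay bounded. We get round this with bets whose large values fall far in the future, where those of different bets rarely overlap.

Assume (\ref{H}), and label the laws so that $\int r\,(\nu_1-\nu_0)(dr)=|m|>0$.

\begin{lem}\label{exp}
As $n\to\infty$, $\tilde F_n(n^{1/\beta}z)\to G(z)$ uniformly, together with the first two derivatives in $z$. Moreover, for each integer $s\ge1$, uniformly in $z$,
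\begin{equation}\label{edge}
(F^1_{sn}-F^0_{sn})(n^{1/\beta}z)=-n^{1-1/\beta}\big(|m|\,s\,g_s(z)+o(1)\big).
\end{equation}
\end{lem}

\begin{proof}
By regularity and the tail assumption, the characteristic function of $\tilde\nu$ has modulus at most $(1+|\theta|^\beta)^{-c}$ on $\R$. For $\epsilon>0$, the function $(1+|\theta|^\beta/n)^{-c\epsilon n}$ decreases in $n$, and for large $n$ it is integrable against $1+|\theta|$. Fourier inversion and dominated convergence now give the first claim. They also show that $\nu^{*i}*\tilde\nu^{*(n-1-i)}$ has density $n^{-1/\beta}(g(rn^{-1/\beta})+o(1))$, uniformly in $r$ and in $i\le(1-\epsilon)n-1$.

Let $\zeta(r)=(\nu-\tilde\nu)(r,\infty)$. It vanishes for $r<0$, has integral $m$, and is $O((1+r)^{-q})$. We have
\[
F_n-\tilde F_n=-\sum_{i=0}^{n-1}\zeta*\nu^{*i}*\tilde\nu^{*(n-1-i)} .
\]
Each summand with $i\le(1-\epsilon)n-1$ equals $n^{-1/\beta}(m\,g(rn^{-1/\beta})+o(1))$. By (R2) the others contribute $O(\epsilon n^{1-1/\beta})$ in total. Letting $\epsilon\to0$ proves (\ref{edge}) for $s=1$. The general case follows from $g_s(z)=s^{-1/\beta}g(zs^{-1/\beta})$.
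\end{proof}

We now define the mechanism. Its states are the rational-valued bets $y$ with $\|y\|\le1$. They form a countable set, which we may identify with $\mathbb Z$. The terminal pay-off is $S_0(y)=y(0)$. The controls are the rational-valued bets $f$ with $\E_0f(N_r)\le0$ for all $r\ge0$. Control $f$ moves $y$ to $y(\cdot+1)+f$ if this has norm at most $1$, and to $y(\cdot+1)$ otherwise. We start from the zero bet, denoted by $0$.

\begin{thm}\label{T3}
If (\ref{H}) holds and $m\ne0$, then for this mechanism
\[
\boxed{\;S_{\nu_0}(t,0)=0\ \text{ for all } t,\qquad\lim_{t\to\infty}t^{1-\beta}S_{\nu_1}(t,0)=\infty.\;}
\]
Consequently, for distinct laws satisfying (\ref{H}), $\Delta(t)\asymp t^{\beta-1}$ for large $t$ if and only if $m=0$.
\end{thm}

\begin{proof}
The function $\E_0y(N_t)$ solves (\ref{DP}) for $\nu_0$, with the supremum attained at $f=0$. This gives the first claim. For the second, we show that $\liminf t^{1-\beta}S_{\nu_1}(t,0)\ge ck$ for every large integer $k$. Below, $c$ and $C$ do not depend on $k$, although the thresholds for $r$ and $t$ may.

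\smallskip
\emph{Step 1: a bet for the stable limit.} Recall from \cite{Z} that $g$ is smooth, positive on $(0,\infty)$ and increasing near $0$, and that for some $b_\beta>0$
\begin{equation}\label{small}
\log g(z)\sim\log G(z)\sim-b_\beta z^{-\beta/(1-\beta)},\qquad z\to0 .
\end{equation}
Put $H=G_1-G_2$ and $H_k(z)=G_k(z)-G_{2k}(z)=H(zk^{-1/\beta})$. Then $0<H<1$ on $(0,\infty)$, and $H(z)\asymp z^{-\beta}$ at infinity. By (\ref{small}), $H'>0$ on some interval $(0,2z_*]$.

Consider $H-BH_k$, where $1\le BH_k(2z_*)\le2$ and $k$ is large. On $[2z_*,2z_*k^{1/\beta}]$ it is negative, because $BH_k\ge1$. It is negative beyond this interval too, because $H_k(z)\ge ckz^{-\beta}$ there and $B\ge1$. By (\ref{small}) its value at $3z_*/2$ tends to $H(3z_*/2)>H(z_*)$ as $k\to\infty$. So all its maximisers lie in $(z_*,2z_*)$, where $H_k'>0$.

The maximiser is unique whenever the convex function $B\mapsto\max(H-BH_k)$ is differentiable at $B$. It is nondegenerate whenever $B$ is a regular value of $H'/H_k'$ on $(z_*,2z_*)$. By Sard's theorem, both properties hold for almost every $B$. Fix such a value $B_k\ge1$, with maximiser $z_k$.

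We have $B_kH_k'(z_k)=H'(z_k)\asymp1$, and $g_{2k}(z_k)=o(g_k(z_k))$ by (\ref{small}). Hence $B_kg_k(z_k)\asymp1$, and for large $k$ the function
\[
\Theta=B_k(kg_k-2kg_{2k})-g_1+2g_2\qquad\text{satisfies}\qquad\Theta(z_k)\ge ck .
\]
Put $\vartheta_k=\int_0^{z_k}g_k(x)(z_k-x)^{\beta-1}dx$. For small $\epsilon>0$ and large $k$, monotonicity gives $\vartheta_k\le g_k(z_k)\epsilon^\beta/\beta+Cg_k(z_k-\epsilon)$. By (\ref{small}), it follows that
\begin{equation}\label{theta}
B_k\vartheta_k\to0,\qquad k\to\infty .
\end{equation}

\smallskip
\emph{Step 2: a bet for each large remaining time $r$.} Let $n=n(r)=\lfloor(r/z_k)^\beta\rfloor$ and
\[
\psi_i=F^i_n-F^i_{2n}-B(F^i_{kn}-F^i_{2kn}),\qquad i=0,1 .
\]
One of these two functions belongs to $\tilde\nu$. Choose $B$ so that $r$ is a critical point of it. By Lemma \ref{exp}, $B\to B_k$ as $r\to\infty$, and both functions $\psi_i(n^{1/\beta}z)$ tend uniformly to $H-B_kH_k$. Their suprema are therefore approached inside any fixed neighbourhood of $z_k$. For $\tilde\nu$ the convergence holds in $C^2$, so that function is strictly concave near $z_k$, and $r$ is its global maximiser.

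By (\ref{edge}), on a small fixed neighbourhood of $z_k$ and for large $r$,
\[
(\psi_1-\psi_0)(n^{1/\beta}z)\ge\tfrac12|m|\Theta(z_k)n^{1-1/\beta}\ge ckr^{\beta-1}.
\]
If $\tilde\nu=\nu_0$, then $\sup\psi_0=\psi_0(r)$. If $\tilde\nu=\nu_1$, then $\psi_1(r)=\sup\psi_1$. In either case $\psi_1(r)-\sup\psi_0\ge ckr^{\beta-1}$. Take $A=\sup\psi_0\in(0,1)$, and increase $A$ and $B$ slightly to rational values. We obtain a control
\begin{equation}\label{fr}
f_r=\1_{[n,2n)}-B\1_{[kn,2kn)}-A,\qquad 0\le A\le1,\quad 0\le B\le2B_k,\qquad\E_1f_r(N_r)\ge ckr^{\beta-1}.
\end{equation}
Taking the first suitable pair $(A,B)$ in a fixed enumeration makes the choice measurable in $r$.

\smallskip
\emph{Step 3: many scales.} From now on the waiting time law is $\nu_1$. By (\ref{visit}), (R1), (R3) and Lemma \ref{aux}, for large $\rho$,
\begin{equation}\label{pi}
\pi_s([\rho,2\rho])\le C\Big(\frac{\rho}{1+s}\Big)^{1-\beta}\ \text{ for all } s\ge0,\qquad
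\pi_t([\rho,2\rho])\ge c\Big(\frac\rho t\Big)^{1-\beta}\ \text{ for large } t,
\end{equation}
with constants independent of $\rho$. Let $l(r)=\lceil(k-\epsilon)n(r)\rceil$. Then
\[
\lim_{r\to\infty}n(r)^{1/\beta-1}\,\E_1\big[(1+r-X_{l(r)})^{\beta-1};\,X_{l(r)}\le r\big]=\int_0^{z_k}g_{k-\epsilon}(x)(z_k-x)^{\beta-1}dx .
\]
This follows from (R1), because by (R2) the range $0\le r-X_{l(r)}\le\delta n^{1/\beta}$ contributes $O(\delta^\beta)$. Fix $\epsilon\in(0,1)$ so that the limit is less than $2\vartheta_k$. Together with (\ref{pi}), this gives for large $r$
\begin{equation}\label{late}
P_1\big(r-X_l\in[\rho,2\rho]\text{ for some } l\ge l(r)\big)\le C\vartheta_k(\rho/r)^{1-\beta}.
\end{equation}

Let $M=\lceil B_k\rceil$. Choose large $\rho_1>\dots>\rho_M$, so far apart that $2kn(2\rho_{i+1})\le\epsilon n(\rho_i)$. For large $t$, let $\sigma_i\le\infty$ be the first index at which the remaining time lies in $[\rho_i,2\rho_i]$, and let $R_i$ be that remaining time. Call $i$ \emph{late} if $\sigma_j+l(R_j)\le\sigma_i<\infty$ for some $j<i$. At jump $\sigma_i$ we use the control $f_{R_i}/(3M)$, provided that $\sigma_i<\infty$ and $i$ is not late. At all other jumps we use the control $0$.

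If the bets $j<i$ are both placed, then $\sigma_i+2kn(R_i)\le\sigma_j+kn(R_j)$. So the ranges of jump indices at which they charge $B$ are disjoint. The sum of the placed bets thus has norm at most $(M+2B_k)/(3M)\le1$, and the mechanism accepts every one of them.

By (\ref{pi}), (\ref{late}) and the strong Markov property at $\sigma_j$,
\[
P_1(i\text{ is late})\le\sum_{j<i}C(\rho_j/t)^{1-\beta}\,\vartheta_k(\rho_i/\rho_j)^{1-\beta}\le CM\vartheta_k(\rho_i/t)^{1-\beta}.
\]
By (\ref{theta}) and (\ref{pi}), for large $k$ bet $i$ is placed with probability at least $c(\rho_i/t)^{1-\beta}$. The terminal pay-off is the sum of $f_{R_i}(N_t-\sigma_i)/(3M)$ over the placed bets. So (\ref{fr}) yields
\[
S_{\nu_1}(t,0)\ge\sum_{i=1}^Mc\Big(\frac{\rho_i}t\Big)^{1-\beta}\frac{k\rho_i^{\beta-1}}{3M}\ge ck\,t^{\beta-1}.
\]
The last assertion of the theorem now follows from Theorems \ref{T1} and \ref{T2}.
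\end{proof}

\section{Comparison with the CTRW without control}

We now take $\tilde\nu=\nu_\beta$, so that $\Delta$ and $\Delta^0$ are the errors of the fractional equation (\ref{HJB}) with and without control.

Write $a=\Lap\nu$, $b=\Lap\nu_\beta$ and $\varrho=\min(1,|\lambda|^\beta)$. Suppose that $\nu$ has a density, and that $a$ extends analytically to $\Sigma$ with
\begin{equation}\label{sector}
|a|\le1-c\varrho,\qquad|a-b|\le C|\lambda|^s\quad\text{for some } s>\beta .
\end{equation}
The first bound also holds for $b$, and $|1-a|+|1-b|\le C\varrho$. For $z$ on the segment joining $a$ to $b$,
\[
\sum_{n\ge0}\Big|\frac{d}{dz}(1-z)z^n\Big|\le\frac1{1-|z|}+\frac{|1-z|}{(1-|z|)^2}\le\frac C\varrho .
\]
The transform of $P(N_t=n)$ is $\lambda^{-1}(1-a)a^n$. Without control, $S_\nu(t)=\sum_nP(N_t=n)T^nS_0$. So (\ref{contour}) gives, for $t\ge1$,
\begin{equation}\label{lin}
\Delta^0(t)\le\sum_n|P(N_t=n)-P(\tilde N_t=n)|\le C\int_{\partial\Sigma}|e^{\lambda t}|\frac{|\lambda|^{s-1}}{\varrho}\,|d\lambda|\le Ct^{\beta-s}.
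\end{equation}

\begin{thm}\label{T4}
Let $\tilde\nu=\nu_\beta$ and $t\to\infty$.

(a) Let $\beta\in(0,1)$, and let $\nu$ have density $p_\beta(r)+\epsilon e^{-r^{1/4}}\sin r^{1/4}$ with $\epsilon>0$ small. Then
\[
\boxed{\;\Delta^0(t)=O(t^{-j})\ \text{ for every } j,\qquad\text{but}\qquad\Delta(t)\asymp t^{\beta-1}.\;}
\]

(b) If $\beta>1/2$ and $\Lap\nu=e^{-\lambda^\beta}$, then $\Delta^0(t)=O(t^{-\beta})$, but $\Delta(t)\asymp t^{\beta-1}$.

(c) If $\beta\in(0,1)$ and $\Lap\nu=1/(1+\lambda^\beta+\lambda)$, then $\Delta^0(t)=O(t^{\beta-1})$, but $t^{1-\beta}\Delta(t)\to\infty$.
\end{thm}

\begin{proof}
In each case we verify (\ref{H}) and (\ref{sector}) and compute $m$. The claims then follow from (\ref{lin}) and Theorem \ref{T3}.

(a) The function $v(r)=e^{-r^{1/4}}\sin r^{1/4}$ is Stieltjes' example with vanishing moments:
\[
\int_0^\infty r^jv(r)\,dr=4\,\mathrm{Im}\frac{(4j+3)!}{(1-i)^{4j+4}}=0,\qquad j=0,1,\dots
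\]
Since $p_\beta\ge c(1+r)^{-1-\beta}$, for small $\epsilon$ we get a law satisfying (\ref{H}) with $m=0$. We have $|v(z)|\le e^{-c|z|^{1/4}}$ for $\mathrm{Re}\,z\ge0$. Rotating the ray of integration to an imaginary half-axis on which $\mathrm{Re}(\lambda z)\ge0$ continues $\Lap v$ to $\Sigma$. The moments along that ray vanish too. Taylor's formula for $e^{-\lambda z}$ then gives $|\Lap v|\le C_j|\lambda|^j$ for every $j\ge0$. So for small $\epsilon$, (\ref{sector}) holds with every integer $s\ge1$.

(b) Here (\ref{sector}) holds with $s=2\beta>1$. By (\ref{contour}) the densities differ by $O(r^{-1-2\beta})$, which gives (\ref{H}). Since $a-b=o(\lambda)$ at $0$, we have $m=0$.

(c) If $\omega$ is close to $\pi/2$, then $\mathrm{Re}(\lambda^\beta+\lambda)\ge c|\lambda|^\beta$ on the part of $\Sigma$ in a large disc, and $|a|\le1/2$ outside it. As $a-b=-\lambda ab$, we get (\ref{sector}) with $s=1$. Also $a-b+\lambda=O(|\lambda|^{1+\beta})$, and the term $\lambda$ contributes nothing to the integral in (\ref{contour}). So the densities differ by $O(r^{-2-\beta})$, and (\ref{H}) holds with $m=1$.
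\end{proof}

\begin{rem}
For $\beta>1/2$, the Pareto law $\bar\nu(r)=\min(1,(r_0/r)^\beta)$ with $r_0^\beta=1/\Gamma(1-\beta)$ satisfies (\ref{H}), by (\ref{ML}). The function $\bar\nu_\beta(r)-(r_0/r)^\beta$ is integrable and has transform $-\lambda^{2\beta-1}/(1+\lambda^\beta)$, so its integral is zero. Hence $m=-r_0\beta/(1-\beta)\ne0$, and an exact power tail does not attain the order $t^{\beta-1}$.
\end{rem}

Finally, for $\beta>1/2$ the order in Corollary \ref{C1} is also sharp for the DP equation as written in \cite{KV}.

\begin{cor}
Let $\beta>1/2$, and let (\ref{H}) hold with $\tilde\nu=\nu_\beta$ and $m=0$. Then $\|S^-_\nu(t)-\hat S(t)\|\le Ct^{\beta-1}$ for $t\ge2$, uniformly over mechanisms and $\|S_0\|\le1$.
\end{cor}

\begin{proof}
Let $Q(t,y,u)$ be the optimal pay-off in the problem defining $S^-_\nu$ when the first control is $u$. It solves (\ref{DP}) with $T$ replaced by the operator $Q\mapsto\int\sup_{u'}Q(y+\xi,u')\mu_u(y,d\xi)$. This operator is nonexpansive and fixes $0$, which is all that the proof of Theorem \ref{T2} used. Since $S^-_\nu=\sup_uQ$, we may assume $\nu=\nu_\beta$.

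Put $Z=\nu*S^-_\nu$, with convolutions taken over $[0,t]$. By (\ref{DPm}),
\[
S^-_\nu=\bar\nu S_0+TZ,\qquad Z(t)=P(N_t=1)S_0+(\nu*TZ)(t).
\]
The function $P(N_t=0)-P(N_t=1)$ has transform $\lambda^{2\beta-1}(1+\lambda^\beta)^{-2}$, so it is $O((1+t)^{-2\beta})$. Comparing with (\ref{DP}) and iterating gives $\|Z(t)-\hat S(t)\|\le C\Xi_{2\beta-1}(t)\le Ct^{\beta-1}$. By (\ref{lip}),
\[
\|T\hat S(t)-\hat S(t)\|\le\E\min\big(2,\,C(1+\gamma_1)/t\big)\le Ct^{-\beta}.
\]
Therefore $\|S_\nu^-(t)-\hat S(t)\|\le\bar\nu(t)+Ct^{\beta-1}+Ct^{-\beta}\le Ct^{\beta-1}$.
\end{proof}

\section{Further research}

When (\ref{H}) holds with $m\ne0$, we have shown that $t^{1-\beta}\Delta(t)$ tends to infinity no faster than $\log t$, but we have not found its exact growth. Another question is the best rate for a fixed smooth pay-off and fixed nondegenerate limiting generators. The walks with running rewards and inner motion introduced in \cite{KV} also remain to be treated.

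\begin{thebibliography}{99}
\bibitem{ABC} M. Abeille, B. Bouchard, L. Croissant, Diffusive limit approximation of pure-jump optimal stochastic control problems, arXiv:2106.12848.
\bibitem{B} D. Blackwell, Equivalent comparisons of experiments, \emph{Ann. Math. Statist.} 24 (1953).
\bibitem{BC} M. Bravo, R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, \emph{Israel J. Math.} 227 (2018).
\bibitem{CJ} I. Chowdhury, E. R. Jakobsen, Precise error bounds for numerical approximations of fractional HJB equations, arXiv:2308.16434.
\bibitem{DZ} A. Dembo, O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{E} K. B. Erickson, Strong renewal theorems with infinite mean, \emph{Trans. Amer. Math. Soc.} 151 (1970).
\bibitem{F} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed., Wiley, 1971.
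\bibitem{GL} A. Garsia, J. Lamperti, A discrete renewal theorem with infinite mean, \emph{Comment. Math. Helv.} 37 (1962/63).
\bibitem{GN} Y. Giga, T. Namba, Well-posedness of Hamilton--Jacobi equations with Caputo's time fractional derivative, \emph{Comm. Partial Differential Equations} 42 (2017).
\bibitem{G} R. Gorenflo, Mittag-Leffler waiting time, power laws, rarefaction, continuous time random walk, diffusion limit, arXiv:1004.4413.
\bibitem{K09} V. N. Kolokoltsov, Generalized continuous-time random walks, subordination by hitting times, and fractional dynamics, \emph{Theory Probab. Appl.} 53 (2009).
\bibitem{K23} V. N. Kolokoltsov, The rates of convergence for functional limit theorems with stable subordinators and for CTRW approximations to fractional evolutions, \emph{Fractal Fract.} 7 (2023).
\bibitem{KV} V. Kolokoltsov, M. Veretennikova, Controlled continuous time random walks and fractional Hamilton Jacobi Bellman equations, arXiv:1203.6333.
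\bibitem{P} V. V. Petrov, \emph{Sums of Independent Random Variables}, Springer, 1975.
\bibitem{TY} E. Topp, M. Yangari, Existence and uniqueness for parabolic problems with Caputo time derivative, \emph{J. Differential Equations} 262 (2017).
\bibitem{ZC} S. Zhang, Z.-Q. Chen, Dynamic programming principle and viscosity solutions of Hamilton--Jacobi--Bellman equations for sub-diffusions, arXiv:2612.47124.
\bibitem{Z} V. M. Zolotarev, \emph{One-dimensional Stable Distributions}, Amer. Math. Soc., 1986.
\end{thebibliography}

\end{document}
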